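# Calibrating the Bounded-Uncertainty Return Model Using a Sharp Bound on the Sample Covariance Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the spectral-norm error of the square root of the sample covariance matrix. Robust portfolio methods treat this error as a bounded uncertainty, and we ask what the bound should be. Let $\eta^2=\operatorname{tr}\Sigma/(n-1)$ for $n$ Gaussian observations in dimension $p$, and let the effective rank of $\Sigma$ grow. We prove that the sample root exceeds the true root by at most $(\sqrt2+o(1))\eta$, whatever the spectrum and the ratio $p/n$. The bound is two-sided when $p/n\to0$, and also for every $p/n$ once both matrices are regularized at level $3\eta^2$. In both cases, $\sqrt2$ is the exact minimax constant over all estimators. The unregularized error is never asymptotically below $\eta$, its value for white data. When $p$ is proportional to $n$, the two sides have different worst-case constants: the shortfall can reach $\frac{17}{12}\eta>\sqrt2\,\eta$, and it is at most $(\sqrt3+o(1))\eta$. The upper bounds come from a deterministic matrix inequality.

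## 1 Introduction

The weights of the global minimum variance portfolio are usually computed from a regularized sample covariance matrix (SCM). Mahadi et al. [1] motivate their regularization through the bounded-uncertainty least-squares problem of [2]. The uncertain quantity in their model is

$$\Delta=\Sigma^{1/2}-\widehat\Sigma^{1/2},$$

where $\Sigma$ is the true covariance matrix (CM) and $\widehat\Sigma$ is the SCM. They do not specify a bound on $\Delta$.

For $\Sigma=I$, the bound $\|\Delta\|\approx\sqrt{p/n}$ is classical [3]. For general $\Sigma$, the sharp results concern $\widehat\Sigma-\Sigma$. Koltchinskii and Lounici [4] found the order of its norm, and Han [5] obtained optimal constants in the upper bound. More precise descriptions are studied in [6], [7]. Passing from these results to square roots by the usual perturbation bounds either loses a power of $n$ or introduces the smallest eigenvalue of $\Sigma$.

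Gordon's inequality [8], used as in [9], controls the volatility error $\|\widehat\Sigma^{1/2}w\|-\|\Sigma^{1/2}w\|$ of all portfolios $w$. A bound on this error over the unit ball does not control $\|\Delta\|$ up to a constant. Indeed, Kato [10] showed that the matrix absolute value is not Lipschitz in the spectral norm, and Aleksandrov and Peller [11] showed that the loss is an iterated logarithm. In the Frobenius norm, the map is Lipschitz with constant $\sqrt2$, by Araki and Yamagami [12].

For fixed $\Sigma$ and $n\to\infty$, one can linearize $\Delta$. The comparison argument of van Handel [13], applied to the Gaussian limit, suggested the constant found below. This linearization fails when eigenvalues of $\Sigma$ are comparable to $\operatorname{tr}\Sigma/n$ or smaller, as some must be when $p$ is proportional to $n$.

In this paper, we determine the sharp constant. We prove a spectral-norm counterpart of the Araki–Yamagami inequality, in which the perturbation is measured separately at each scale of the spectrum. We apply it to the SCM and show that no estimator improves the resulting constant. We know of no earlier determination of this constant.

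## 2 The Bounded-Uncertainty Model

The returns of $p$ assets follow $y_t=\mu+\Sigma^{1/2}x_t$, where the $x_t\sim\mathcal N(0,I_p)$ are independent and $\Sigma\ne0$ may be singular. Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and the unbiased SCM of $n\ge2$ observations. With $\delta=\mu-\widehat\mu$,

$$y_t-\widehat\mu=(\widehat\Sigma^{1/2}+\Delta)x_t+\delta .$$

In [1], $x_t$ is estimated by minimizing the worst residual over all allowed pairs $(\Delta,\delta)$. We seek radii that contain the actual pair. Define

$$N=n-1,\qquad \eta=\sqrt{\frac{\operatorname{tr}\Sigma}{N}},\qquad r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},$$

where $r$ is the effective rank and $\|\cdot\|$ is the Euclidean or spectral norm. To include the regularized SCM, we set

$$\Delta_\gamma=(\Sigma+\gamma I)^{1/2}-(\widehat\Sigma+\gamma I)^{1/2},\qquad\gamma\ge0,$$

so that $\Delta_0=\Delta$.

## 3 The Proposed Uncertainty Radius

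We begin with a deterministic statement. Let $A=\operatorname{diag}(a_1,\dots,a_p)\succ0$ and $P\succeq0$. Partition the indices into blocks $\mathcal B_k$, and let $\underline a_k$ and $\bar a_k$ be the smallest and largest $a_i$ in $\mathcal B_k$. Suppose that $\bar a_k\le\kappa\underline a_k$ for all $k$. Given numbers $e_k>0$, put

$$\nu(w)=\sum_ke_k\|w_{\mathcal B_k}\|,\qquad e^2=\sum_ke_k^2,\qquad e_{\rm low}^2=\sum_{k:\ \underline a_k<\sqrt2\kappa e}e_k^2 .$$

**Theorem 1.**

(i) *If $\|Pw\|\le\|Aw\|+\nu(w)$ for all $w$, then $P\preceq A+\sqrt2\,\kappa e\,I$.*

(ii) *If $\|Pw\|\ge\|Aw\|-\nu(w)$ for all $w$, then*
$$P\succeq A-\min\{\sqrt3\,\kappa^2e,\ \sqrt2\,\kappa^2e+e_{\rm low}\}\,I .$$

*Proof:* see Section 7.

The SCM satisfies both hypotheses with $\kappa$ close to $1$ and $e$ close to $\eta$ when $r$ is large. This leads to the following theorem.

**Theorem 2.** *For $\varepsilon,\alpha\in(0,1]$, let*
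$$\zeta=\frac{3\big(3+\sqrt{2\log(2/\alpha)}+2\sqrt{\log(3/\varepsilon)}\big)}{\sqrt{\varepsilon r}},\qquad\bar\eta=(1+\varepsilon+\zeta)\,\eta .$$
*For every $p$, $n$ and $\Sigma$, with probability at least $1-\alpha$, all $\gamma\ge0$ satisfy*
$$-\sqrt2\,\bar\eta\,I\ \preceq\ \Delta_\gamma\ \preceq\ C_\gamma\,\bar\eta\,I,\tag{1}$$
*where $C_\gamma=\sqrt2$ if $\gamma\ge2\bar\eta^2$, and $C_\gamma=\min\{\sqrt3,\ \sqrt2+\sqrt{2p/N}+\zeta\}$ otherwise.*

*Proof:* see Section 8.

For asymptotic statements, we use the following assumption, which does not restrict $p/n$ or the condition number.

*Assumption 1:* $n\to\infty$ and $r\to\infty$.

The choice $\varepsilon=r^{-1/3}$, $\alpha=1/r$ gives

$$\bar\eta/\eta=1+O\big(r^{-1/3}\sqrt{\log r}\big).\tag{2}$$

The radius can be estimated from the data, since $\operatorname{tr}\widehat\Sigma/\operatorname{tr}\Sigma$ has mean $1$ and variance at most $2/(Nr)$. The same quantity calibrates the mean, since $\delta\sim\mathcal N(0,\Sigma/n)$ gives $\|\delta\|=(1+o_P(1))\eta$.

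### 3.1 Summary of the proposed calibration

For any fixed margin $\epsilon>0$, the following radii hold with probability tending to one under Assumption 1.

1. Compute $\widehat\eta=(\operatorname{tr}\widehat\Sigma/N)^{1/2}$, and use $(1+\epsilon)\widehat\eta$ for $\delta$.
2. If $p/n\to0$, use $(\sqrt2+\epsilon)\widehat\eta$ for $\Delta$.
3. For arbitrary $p/n$, use $(\sqrt2+\epsilon)\widehat\eta$ for $\Delta_\gamma$, with any $\gamma\ge3\widehat\eta^{\,2}$.
4. For arbitrary $p/n$ without regularization, use $(\sqrt3+\epsilon)\widehat\eta$ for $\Delta$.

## 4 Performance Evaluation

We evaluate these radii analytically, first for the SCM and then against all other estimators.

**Theorem 3.**

(i) *Under Assumption 1, $\|\Delta\|\ge(1-o_P(1))\eta$. Asymptotic equality holds for $\Sigma=I$.*

(ii) *Whenever $p,n\to\infty$, there are CMs satisfying Assumption 1 for which $\lambda_{\max}(\Delta)/\eta\to\sqrt2$ and $\lambda_{\min}(\Delta)/\eta\to-\sqrt2$ in probability.*

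(iii) *There are CMs satisfying Assumption 1, with $p/n\to4$, for which $\lambda_{\max}(\Delta)\ge(\frac{17}{12}-o_P(1))\eta$.*

*Proof:* see Section 9.

White data are therefore the best case, and a radius calibrated on them can be too small by a factor of $\sqrt2$. The CMs in (ii) spread their trace evenly over many scales, as Zipf's law $\lambda_i=1/i$ does. Since $17/12>\sqrt2$, part (iii) shows that the asymmetry in (1) is real.

For the comparison with other estimators, fix $\theta\ge0$ and define

$$R_{n,p}(\rho)=\inf_{\widehat A}\ \sup_{\mu,\ \Sigma:\ r\ge\rho}\ \frac1\eta\,\mathbb E\big\|\widehat A-(\Sigma+\theta\eta^2I)^{1/2}\big\|,$$

where $\widehat A$ is any function of the observations. For $\theta=0$, the target is $\Sigma^{1/2}$.

**Theorem 4.** *Let $p,n\to\infty$. Then $\liminf R_{n,p}(\rho)\ge\sqrt2$ for every $\rho$ and $\theta$. If $\theta>2$ or $p/n\to0$, then*
$$\lim_{\rho\to\infty}\ \limsup_{n\to\infty}R_{n,p}(\rho)=\sqrt2,$$
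*and this value is attained by $\widehat A=(\widehat\Sigma+\theta\widehat\eta^{\,2}I)^{1/2}$.*

*Proof:* see Section 10.

## 5 Conclusion

We have shown that $\sqrt{2\operatorname{tr}\Sigma/n}$ is the sharp uncertainty radius for the square root of a Gaussian CM of large effective rank. It bounds overestimation in every regime. It is the exact two-sided minimax radius when $p/n\to0$, and after regularization for all $p/n$. One constant is not determined here: the worst-case underestimation by the unregularized root, over all $p/n$, lies between $17/12$ and $\sqrt3$.

## 6 Mathematical Tools

Both $\Sigma$ and $\widehat\Sigma$ vanish on $\ker\Sigma$, so we may restrict to the range of $\Sigma$ and use its eigenbasis. In particular, $p$ can be replaced by $\operatorname{rank}\Sigma$ in Theorem 2. We then have, in distribution,

$$A=\Sigma^{1/2}=\operatorname{diag}(a_i)\succ0,\qquad P=\widehat\Sigma^{1/2}=(AXX^TA/N)^{1/2},$$

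where $X\in\mathbb R^{p\times N}$ is standard Gaussian [14].

**Integral formulas.** Write $\langle f\rangle=\frac2\pi\int_0^\infty f(s)\,ds$. For $M\succ0$, $P\succeq0$ and $\tau>0$,

$$\big\langle(M^2+s^2I)^{-1}\big\rangle=M^{-1},\qquad\Big\langle\frac{s^2}{s^2+\tau^2}(P^2+s^2I)^{-1}\Big\rangle=(P+\tau I)^{-1}.\tag{3}$$

The first formula and the Cauchy–Schwarz inequality, applied in the eigenbasis of $P$, give

$$v^TPv\le\big\langle s^2\|w_s\|^2+\|Pw_s\|^2\big\rangle\qquad\text{whenever }\langle w_s\rangle=v.\tag{4}$$

**Gaussian inequalities.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For continuous $F$ and $h\sim\mathcal N(0,I_p)$, the Slepian–Gordon comparison [8] gives, for either sign,

$$\mathbb E\max_{\|u\|=1}\big[\pm(\|X^Tu\|-\mathbb E\chi_N)-F(u)\big]\le\mathbb E\max_{\|u\|=1}\big[h^Tu-F(u)\big].\tag{5}$$

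Here $\sqrt N-1\le\mathbb E\chi_N\le\sqrt N$. Taking $F=0$ yields [3]

$$\|(XX^T)^{1/2}-\sqrt NI\|\le\sqrt p+O_P(1).\tag{6}$$

Anderson's inequality [15] states that $\mathbb P(\|G+W\|\le x)\le\mathbb P(\|G\|\le x)$ for any norm, if $G$ is centered Gaussian and $W$ is independent of $G$.

**The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma** [16]. Let $F_1,\dots,F_p$ be closed subsets of the probability simplex in $\mathbb R^p$. If every point $\pi$ lies in some $F_i$ with $\pi_i>0$, then $\bigcap_iF_i\neq\emptyset$.

## 7 Proof of Theorem 1

We compare $P^2+s^2I$ with a diagonal matrix for each $s$ and then integrate. The diagonal matrices come from a rank-one perturbation of $A^2$.

### 7.1 Choosing the weights

Put $t=\sqrt2\kappa e$ and fix a sign $\pm$. For nonzero $\beta\in[0,\infty)^p$, define

$$g(s)=\sum_i\frac{\beta_i}{s^2+a_i^2},\qquad\phi=\frac1{1\pm g},\qquad H_i=\Big\langle\frac{\phi}{s^2+a_i^2}\Big\rangle,$$

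where we require $g(0)<1$ under the minus sign. Along each ray of vectors $\beta$, the quantity $\sum_i\beta_iH_i=\langle g/(1\pm g)\rangle$ increases strictly and continuously from $0$ to $\infty$. Under the minus sign, it diverges as $g(0)\uparrow1$ because $1-g(s)=1-g(0)+O(s^2)$. Hence radial projection is a homeomorphism from

$$\mathcal S=\Big\{\beta:\sum_i\beta_iH_i=t\Big\}$$

onto the simplex, and it preserves supports.

Let $b_i=\sqrt{\beta_i}$ and $M=(A^2\pm bb^T)^{1/2}$. The Sherman–Morrison formula gives

$$(M^2+s^2I)^{-1}b=\phi\,(A^2+s^2I)^{-1}b .$$

By (3), $z=M^{-1}b$ has entries $H_ib_i$. Expanding $\|b\|^2=\|Mz\|^2=\|Az\|^2\pm(b^Tz)^2$, we obtain

$$\sum_i\beta_i(1-a_i^2H_i^2)=\pm t^2\qquad\text{on }\mathcal S.\tag{7}$$

Define continuous functions on $\mathcal S$ by

$$c_i=\begin{cases}tH_i-\frac12(1-a_i^2H_i^2)&\text{for the plus sign},\\[2pt] tH_i+1-a_iH_i&\text{for the minus sign}.\end{cases}$$

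By (7) and $1-x\ge\frac12(1-x^2)$, both choices satisfy $\sum_i\beta_ic_i\ge t^2/2=\kappa^2e^2$.

Write $\beta(\mathcal B_k)=\sum_{j\in\mathcal B_k}\beta_j$. For $i\in\mathcal B_k$, let

$$F_i=\{\beta\in\mathcal S:\ c_i\,\beta(\mathcal B_k)\ge\kappa^2e_k^2\}.$$

If some $\beta$ belonged to no $F_i$ with $\beta_i>0$, summing over its support would give $\sum_i\beta_ic_i<\kappa^2e^2$. The KKM lemma therefore provides a $\beta\in\bigcap_iF_i$, which we now fix.

Let $g_k$ be the part of the sum $g$ indexed by $\mathcal B_k$. For every $i\in\mathcal B_k$,

$$g_k(s)\ge\frac{\beta(\mathcal B_k)}{\kappa^2(s^2+a_i^2)}>0 .$$

The Cauchy–Schwarz inequality now gives, for all $s$ and $w$,

$$\nu(w)^2\le g\sum_k\frac{e_k^2\|w_{\mathcal B_k}\|^2}{g_k}\le g\sum_ic_i(s^2+a_i^2)w_i^2 .\tag{8}$$

### 7.2 Part (i)

Take the plus sign. By the hypothesis and (8),

$$\|Pw\|^2\le(1+g)\Big(\|Aw\|^2+\frac{\nu(w)^2}g\Big)\le\frac1\phi\sum_i\big[a_i^2+c_i(s^2+a_i^2)\big]w_i^2 .$$

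Applying (4) with $w_{s,i}=v_i\phi/[H_i(s^2+a_i^2)]$ results in

$$v^TPv\le\sum_iv_i^2\,\frac{(1+c_i)H_i-J_i}{H_i^2},\qquad J_i=\Big\langle\frac{s^2\phi(1-\phi)}{(s^2+a_i^2)^2}\Big\rangle .\tag{9}$$

We claim that

$$J_i\ge\tfrac12H_i(1-a_iH_i)^2.\tag{10}$$

Given (10), the coefficient of $v_i^2$ in (9) is at most $[1+c_i-\frac12(1-a_iH_i)^2]/H_i=a_i+t$, which proves (i).

To prove (10), note that $1-\phi=b^T(M^2+s^2I)^{-1}b$ is less than $1$ at $s=0$. Diagonalizing $M$ shows that

$$1-\phi(s)=\mathbb E\,\frac{\xi^2}{s^2+\xi^2},\qquad s>0,$$

for a random variable $\xi$ supported on $0$ and the eigenvalues of $M$. Write $a=a_i$, and let $\xi'$ be an independent copy of $\xi$. By (3), $H_i=\mathbb E(a+\xi)^{-1}$. Partial fractions give

$$\Big\langle\frac{s^4}{(s^2+a^2)^2(s^2+\xi^2)(s^2+\xi'^2)}\Big\rangle=\frac{a+2\xi\xi'/(\xi+\xi')}{2(a+\xi)^2(a+\xi')^2},$$

with $0/0=0$. Symmetrizing in $\xi,\xi'$ and using $2(\xi^2+\xi'^2)\ge(\xi+\xi')^2$, we find

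$$\begin{aligned}J_i&=\mathbb E\,\frac{(\xi^2+\xi'^2)\,[a+2\xi\xi'/(\xi+\xi')]}{4(a+\xi)^2(a+\xi')^2}\\&\ge\mathbb E\,\frac{\xi^2(a+\xi')+\xi'^2(a+\xi)}{4(a+\xi)^2(a+\xi')^2}=\frac{H_i}2\,\mathbb E\Big(\frac\xi{a+\xi}\Big)^2 .\end{aligned}$$

Since $\mathbb E[\xi/(a+\xi)]=1-aH_i$, Jensen's inequality gives (10).

### 7.3 Part (ii)

Suppose first that all $a_i\ge t$, and take the minus sign. Then $0<g<1$, and

$$\|Aw\|^2\le\frac{(\|Aw\|-\nu(w))_+^2}{1-g}+\frac{\nu(w)^2}g .$$

Together with (8), this gives

$$s^2\|w\|^2+(\|Aw\|-\nu(w))_+^2\ge\sum_id_i(s)w_i^2,\qquad d_i=\frac{(1-c_i)(s^2+a_i^2)}\phi.\tag{11}$$

Because $1-c_i=(a_i-t)H_i$, we have $d_i\ge0$, and $\langle1/d_i\rangle=1/(a_i-t)$ when $a_i>t$. Inequality (11) does not involve $P$.

In the general case, we choose a new $t>0$ and fractions $\vartheta_k\in[0,1]$ such that

$$t^2=2\kappa^2\sum_k(1-\vartheta_k)e_k^2,\qquad\vartheta_k=0\ \text{ if }\underline a_k>t,\qquad\vartheta_k=1\ \text{ if }\underline a_k<t .$$

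Such a choice exists. The increasing function $t^2$ either meets the nonincreasing step function $2\kappa^2\sum_{\underline a_k>t}e_k^2$ or passes through one of its jumps. A jump is filled by fractional values of $\vartheta_k$.

Put $\tau^2=\sum_k\vartheta_ke_k^2$. If some $\vartheta_k>0$, then $\underline a_k\le t<\sqrt2\kappa e$. Hence $\tau\le e_{\rm low}$.

Set $\tilde e_k=\sqrt{1-\vartheta_k}\,e_k$ and $\tilde w_{\mathcal B_k}=\sqrt{1-\vartheta_k}\,w_{\mathcal B_k}$, and define $\tilde\nu$ from the $\tilde e_k$. We have $\|Aw\|\ge\|A\tilde w\|$ and

$$\nu(w)-\tilde\nu(\tilde w)=\sum_k\vartheta_ke_k\|w_{\mathcal B_k}\|\le\tau\,(\|w\|^2-\|\tilde w\|^2)^{1/2}.$$

For any $\tau'>\tau$, the Cauchy–Schwarz inequality and the hypothesis imply

$$\begin{aligned}\Big(1+\frac{\tau'^2}{s^2}\Big)\big(\|Pw\|^2+s^2\|w\|^2\big)&\ge s^2\|\tilde w\|^2+\Big(\|Pw\|+\tau'\sqrt{\|w\|^2-\|\tilde w\|^2}\Big)^2\\&\ge s^2\|\tilde w\|^2+\big(\|A\tilde w\|-\tilde\nu(\tilde w)\big)_+^2\\&\ge\sum_{i\in\mathcal U}d_i(s)w_i^2 .\end{aligned}$$

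Here $\mathcal U$ is the union of the blocks with $\underline a_k>t$. The last step is (11), applied to the blocks with $\vartheta_k<1$ and the numbers $\tilde e_k$.

Let $u$ be supported on $\mathcal U$. The formula $u^TQ^{-1}u=\max_w(2u^Tw-w^TQw)$, valid for $Q\succ0$, gives

$$\frac{s^2}{s^2+\tau'^2}\,u^T(P^2+s^2I)^{-1}u\le\sum_{i\in\mathcal U}\frac{u_i^2}{d_i(s)} .$$

By (3), $u^T(P+\tau'I)^{-1}u\le\sum_{\mathcal U}u_i^2/(a_i-t)$. Given any $v$, take $u_i=(a_i-t)v_i$ on $\mathcal U$. Then

$$v^T(P+\tau'I)v\ge2u^Tv-u^T(P+\tau'I)^{-1}u\ge\sum_{i\in\mathcal U}(a_i-t)v_i^2 .$$

Outside $\mathcal U$, we have $a_i\le\kappa t$. Letting $\tau'\downarrow\tau$ yields $P\succeq A-(\tau+\kappa t)I$. Finally,

$$\tau+\kappa t=\tau+\sqrt2\kappa^2\sqrt{e^2-\tau^2}$$

is at most $\sqrt3\kappa^2e$, and also at most $e_{\rm low}+\sqrt2\kappa^2e$. ∎

## 8 Proof of Theorem 2

Let $\kappa^3=1+\varepsilon$ and $x=\sqrt{2\log(2/\alpha)}$. For $k\ge1$, put

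$$\mathcal B_k=\{i:\kappa^{-k}\|A\|<a_i\le\kappa^{1-k}\|A\|\},$$

and ignore empty blocks. Let $\rho_k=\sqrt{|\mathcal B_k|}+2\sqrt{\log k}$ and $F(u)=\sum_k\rho_k\|u_{\mathcal B_k}\|$.

Concentration gives $\mathbb P(\|h_{\mathcal B_k}\|>\rho_k+y)\le k^{-2}e^{-y^2/2}$ for $y\ge0$. The right-hand side of (5) is therefore at most

$$\Big(\sum_k\mathbb E(\|h_{\mathcal B_k}\|-\rho_k)_+^2\Big)^{1/2}\le\Big(\sum_k\frac2{k^2}\Big)^{1/2}<2 .$$

Both maxima on the left-hand side of (5) are $1$-Lipschitz in $X$. Hence, with probability at least $1-\alpha$,

$$\big|\,\|X^Tu\|-\sqrt N\|u\|\,\big|\le F(u)+(3+x)\|u\|\qquad\text{for all }u .$$

Take $u=Aw$ and use $\|u\|\le\sum_k\|u_{\mathcal B_k}\|$. Both hypotheses of Theorem 1 follow, with $e_k=\bar a_k(\rho_k+3+x)/\sqrt N$.

Next, we bound $e$. Let $L=\sum_{k\ge1}\kappa^{2-2k}=(1-\kappa^{-2})^{-1}\le3/\varepsilon$. The geometric distribution $\kappa^{2-2k}/L$ has mean $L$. The inequalities of Minkowski and Jensen give

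$$\sqrt N\,e\le\kappa\sqrt{\operatorname{tr}\Sigma}+\|A\|\sqrt L\,\big(2\sqrt{\log L}+3+x\big).$$

Since $\kappa^2\sqrt3\le3$, this implies $\kappa^2e\le\bar\eta$. Every block counted in $e_{\rm low}$ has $\bar a_k\le\sqrt2\kappa^2e\le\sqrt2\bar\eta$. The same calculation then gives $e_{\rm low}\le\bar\eta\sqrt{2p/N}+\zeta\eta$. Theorem 1 proves (1) for $\gamma=0$.

For $\gamma>0$, replace $A$ and $P$ by $(A^2+\gamma I)^{1/2}$ and $(P^2+\gamma I)^{1/2}$. This cannot increase $\big|\,\|Pw\|-\|Aw\|\,\big|$, the ratios within blocks, or $e_{\rm low}$. If $\gamma\ge2\bar\eta^2$, then $e_{\rm low}=0$. ∎

## 9 Proof of Theorem 3

### 9.1 Part (i)

The upper bound for $\Sigma=I$ is (6). For the lower bound, we use

$$\|\Delta\|\ge\|X^TAv\|/\sqrt N-\|Av\|,\qquad\|v\|=1.\tag{12}$$

Order the eigenvalues $\lambda_i$ of $\Sigma$ decreasingly, with $\lambda_i=0$ for $i>p$. Let $q=\lfloor\sqrt r\rfloor$, and let $K\ge0$ be the first multiple of $q$ with $\lambda_{K+q+1}\ge\lambda_{K+1}/2$. The first $K$ eigenvalues sum to at most $2q\lambda_1=o(\operatorname{tr}\Sigma)$. Restricting $v$ in (12) to the remaining coordinates, we may assume that $\operatorname{tr}\Sigma^2/\|\Sigma\|^2\ge q/4\to\infty$.

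We adapt the bidiagonalization of Gaussian matrices [17]. Fix $m$ and a unit vector $u_0\in\mathbb R^N$. For $k=1,\dots,m$, let $\Pi_k$ project onto the vectors $v$ satisfying

$$v\perp v_j\ \text{ and }\ Av\perp Av_j\quad(1\le j<k),\qquad Av\perp Xu_j\quad(0\le j<k-1).$$

Let $v_k$ be the normalization of $\Pi_kAXu_{k-1}$. Let $u_k$ be the normalized component of $X^TAv_k$ orthogonal to $u_0,\dots,u_{k-1}$.

Reveal $Xu_0,X^TAv_1,Xu_1,\dots$ in this order. At each stage, $X$ remains standard Gaussian on the orthogonal complements of the directions already queried. Thus $\Pi_kAXu_{k-1}$ is conditionally distributed as $\Pi_kAh$, with $h$ standard Gaussian. Since $\Pi_k$ has corank at most $3m$, Chebyshev's inequality gives

$$\|\Pi_kAh\|^2=(1+o_P(1))\operatorname{tr}\Sigma,\qquad\|A\Pi_kAh\|^2=(1+o_P(1))\operatorname{tr}\Sigma^2 .$$

In particular, the numbers $\sigma_k=\|Av_k\|$ have ratios tending to one.

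The new component of $X^TAv_k$ has length $\sigma_k\chi_{N-k}$, and $\sigma_k/\sqrt N\le\|A\|/\sqrt N=o(\eta)$. It follows that

$$X^TAv_k/\sqrt N=\sigma_ku_k+\eta\,u_{k-1}+o_P(\eta).$$

Take the unit vector $v=m^{-1/2}\sum_kv_k$, for which $\|Av\|^2=m^{-1}\sum_k\sigma_k^2$. The inner product of $X^TAv/\sqrt N$ with the unit vector along $\sum_k\sigma_ku_k$ equals

$$\|Av\|+(1-1/m+o_P(1))\,\eta .$$

Since $m$ is arbitrary, (12) proves (i).

### 9.2 Part (ii)

Fix $m$, and let the integer $q\to\infty$ so slowly that $q^{2m}\le n$ and $mq^m\le p$. Let $A$ have diagonal blocks $a_lI_{p_l}$, where

$$p_l=q^l,\qquad a_l=p_l^{-1/2},\qquad l=1,\dots,m.\tag{13}$$

The remaining eigenvalues of $\Sigma$ are zero. Then $\eta=\sqrt{m/N}$ and $r=mq$. Subscripts below refer to these blocks.

**Lemma 1.** *Let $E\succeq-I$ satisfy $\|E_{lj}\|=O_P(\sqrt{p_l/n})$ for $j\le l$, and put $D=(A(I+E)A)^{1/2}-A$. Up to errors of norm $o_P(n^{-1/2})$, we have $D_{ll}=a_lE_{ll}/2$, and $D_{lj}=a_lE_{lj}$ for $j<l$.*

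*Proof.* We have $AD+DA=AEA-D^2$. The inverse of the map $W\mapsto AW+WA$ is $W\mapsto\int_0^\infty e^{-sA}We^{-sA}ds$, whose norm is at most $1/(2a_m)$. Hence

$$\|D-G\|\le\frac{\|D\|^2}{2a_m},\qquad G_{lj}=\frac{a_la_j}{a_l+a_j}E_{lj}.$$

Here $\|G\|=O_P(n^{-1/2})=o_P(a_m)$. The same inequality holds along the segment from $0$ to $E$. By continuity, $\|D\|\le2\|G\|$ whenever $\|G\|<a_m/2$. Thus $\|D-G\|=o_P(n^{-1/2})$. Finally, $a_l/a_j\to0$ for $j<l$. ∎

**Lemma 2.** *Let $T$ be strictly block lower triangular, with independent $\mathcal N(0,1/p_l)$ entries in block row $l$. Then $\lambda_{\max}(T+T^T)\ge\ell_m\sqrt m-o_P(1)$, where $\ell_m\to\sqrt2$ as $m\to\infty$.*

*Proof.* Build a unit vector $v$ block by block, with $\|v_{\le l}\|^2=\sqrt{l/m}$. Take $v_1$ deterministic, and $v_l$ in the direction of $T_{l,<l}v_{<l}$. Block row $l$ is independent of $v_{<l}$, so $\|T_{l,<l}v_{<l}\|=(1+o_P(1))\|v_{<l}\|$. Therefore,

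$$v^T(T+T^T)v=2\sum_{l\ge2}\|v_l\|\|v_{<l}\|+o_P(1)=\ell_m\sqrt m+o_P(1),$$

where

$$\ell_m=\frac2m\sum_{l=2}^m\Big(\frac{\sqrt{l-1}}{\sqrt l+\sqrt{l-1}}\Big)^{1/2}\longrightarrow\sqrt2 .\qquad∎$$

By the Bartlett decomposition [14], $XX^T/N=(I+B)(I+B)^T$. The matrix $B$ is lower triangular, with independent $\mathcal N(0,1/N)$ entries below the diagonal and $B_{ii}=\chi_{N-i+1}/\sqrt N-1$. Its leading submatrix through block $l$ has norm $O_P(\sqrt{p_l/N})$.

Thus $E=XX^T/N-I$ satisfies $E_{lj}=B_{lj}+O_P(p_l/N)$ for $j<l$. By (6), $\|E_{ll}\|\le(2+o_P(1))\sqrt{p_l/N}$. Lemma 1 gives

$$\big\|\sqrt N\Delta+T+T^T\big\|\le1+o_P(1),$$

with $T$ as in Lemma 2. Since $T$ and $-T$ have the same law,

$$\lambda_{\max}(\pm\Delta)\ge\big(\ell_m-m^{-1/2}-o_P(1)\big)\sqrt{m/N}.\tag{14}$$

Now let $m\to\infty$ sufficiently slowly. Theorem 2 supplies the matching upper bounds, because $\operatorname{rank}\Sigma=o(n)$.

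### 9.3 Part (iii)

Let $A=\operatorname{diag}(A_1,aI_{4N})$, where $A_1$ is given by (13) and $a^2=m/(32N)$. Then

$$\eta^2=\frac{9m}{8N},\qquad a=\frac\eta6,\qquad\sqrt{\frac{2m}N}=\frac43\eta .$$

Split $Y=AX/\sqrt N$ into the corresponding row blocks $Y_1,Y_2$. Let $\Pi$ project onto $\ker Y_1$, and set

$$P_1=(Y_1Y_1^T)^{1/2},\qquad P_2=(Y_2\Pi Y_2^T)^{1/2},\qquad C=P_1^{-1}Y_1Y_2^T,\qquad Z=P_1^{-1}C .$$

The matrix $P_1^{-1}Y_1$ has orthonormal rows. Given $Y_1$, the matrix $C$ therefore has independent $\mathcal N(0,a^2/N)$ entries and is independent of $P_2$. By (6), $\|C\|$ and $\|P_2\|$ are $O_P(\eta)$, while $\|P_1^{-1}\|=o_P(1/\eta)$. Hence $\|Z\|=o_P(1)$.

For a unit vector $v=(v_1,v_2)$, put $v_1'=v_1+Zv_2$ and define

$$f_2(s)=e^{-sP_2}v_2,\qquad f_1(s)=e^{-sP_1}v_1'-Zf_2(s),\qquad f=(f_1,f_2).$$

Then $f(0)=v$, and $Y^Tf=Y_1^Te^{-sP_1}v_1'+\Pi Y_2^Tf_2$ is an orthogonal sum that tends to zero as $s\to\infty$. Since $\|Pf\|=\|Y^Tf\|$,

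$$\begin{aligned}v^TPv&=-2\int_0^\infty\dot f^TPf\,ds\le\int_0^\infty\big(\|\dot f\|^2+\|Y^Tf\|^2\big)ds\\&\le v_1'^TP_1v_1'+v_2^TP_2v_2+\|Z\|^2\|P_2\|+2\|v_1'\|\|P_1^{-1}\|\|C\|\|P_2\|\\&=v_1^TP_1v_1+2v_1^TCv_2+v_2^TP_2v_2+o_P(\eta),\end{aligned}\tag{15}$$

uniformly in $v$.

Let $z$ be a top unit eigenvector of $A_1-P_1$. By (14), its eigenvalue is at least $(\frac43-\epsilon_m-o_P(1))\eta$, where $\epsilon_m\to0$. Let $u=-C^Tz/\|C^Tz\|$. We have $\|C^Tz\|=2a+o_P(\eta)$.

The vector $u$ is uniform on the sphere and independent of $P_2$, whose rank is at most $N$. Thus

$$u^TP_2u=\frac{\operatorname{tr}P_2}{4N}+o_P(\eta)\le\frac{\sqrt N\|Y_2\|_F}{4N}+o_P(\eta)=\frac a2+o_P(\eta).$$

Substituting $v=(4z,u)/\sqrt{17}$ in (15), we obtain

$$\frac{v^T\Delta v}\eta\ge\frac1{17}\Big(16\cdot\frac43+8\cdot\frac13+\frac1{12}\Big)-\epsilon_m-o_P(1)=\frac{17}{12}-\epsilon_m-o_P(1).$$

Letting $m\to\infty$ sufficiently slowly proves (iii). ∎

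## 10 Proof of Theorem 4

**Upper bound.** Let $\gamma=\theta\eta^2$. Integrating the tail bound (1), with $\varepsilon=1$ and $C_\gamma\le\sqrt3$, gives $\mathbb E\|\Delta_\gamma\|^2=O(\eta^2)$ with an absolute constant.

Now apply (1) with the parameters of (2). The exceptional event has probability at most $1/r$, so it contributes $O(\eta/\sqrt r)$ to $\mathbb E\|\Delta_\gamma\|$. If $\theta>2$, then $\gamma\ge2\bar\eta^2$ for large $r$, and

$$\mathbb E\|\Delta_\gamma\|/\eta\le\sqrt2+O\big(r^{-1/3}\sqrt{\log r}\big).$$

For $\theta\le2$, the same bound holds with the additional term $O(\sqrt{p/N})$. Replacing $\eta$ by $\widehat\eta$ changes the estimator by at most $\sqrt\theta\,|\widehat\eta-\eta|$ in norm. The mean of this change is at most $\eta\sqrt{2\theta/(Nr)}$.

**Lower bound.** Fix $m$ and $K>0$. Take $\mu=0$ and $A$ as in (13), and compress $\widehat A$ to these coordinates. We use the prior

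$$\Sigma_B=A(I-B)^{-1}(I-B)^{-T}A,$$

where $B$ is strictly block lower triangular with independent $\mathcal N(0,K/n)$ entries.

The leading submatrix of $B$ through block $l$ has norm $O_P(\sqrt{p_l/n})$. Therefore, $\operatorname{tr}\Sigma_B=m+o_P(1)$, and the effective rank of $\Sigma_B$ tends to infinity in probability. By triangularity, $E=(I-B)^{-1}(I-B)^{-T}-I$ satisfies $E_{lj}=B_{lj}+O_P(p_l/n)$ for $j\le l$. Adding $\theta\eta^2I$ changes the square root by $O_P(\eta^2/a_m)=o_P(n^{-1/2})$. Lemma 1 gives

$$(\Sigma_B+\theta\eta^2I)^{1/2}=A+AB+(AB)^T+o_P(n^{-1/2}).\tag{16}$$

The matrix $V=A^{-1}[y_1\cdots y_n]$ satisfies $V=BV+X$, where $X$ is now standard Gaussian with $n$ columns. This is a triangular system of Gaussian regressions. Given the data, the rows of $B$ are independent and Gaussian. A row in block $l$ has posterior covariance

$$\big(V_{<l}V_{<l}^T+(n/K)I\big)^{-1}.$$

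By (6) and $\|B\|=o_P(1)$, all these covariances dominate $\omega^2I/n$ with probability tending to one, where $\omega=(1+2/K)^{-1/2}$.

On that event, conditionally on the data, $\sqrt nAB$ has the law of $\omega T+T'$, where $T$ is as in Lemma 2 and $T'$ is independent of $T$. Anderson's inequality shows that, for every estimator and every $x$,

$$\mathbb P\big(\sqrt n\,\|\widehat A-A-AB-(AB)^T\|\le x\big)\le\mathbb P\big(\omega\|T+T^T\|\le x\big)+o(1),$$

where the $o(1)$ term does not depend on $\widehat A$.

By Lemma 2 and (16), the normalized loss is at least $\omega\ell_m-o_P(1)$. The prior gives the class $\{r\ge\rho\}$ probability tending to one. Hence $\liminf R_{n,p}(\rho)\ge\omega\ell_m$. Letting $K,m\to\infty$ completes the proof. ∎
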